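# The information stored in an arbitrary ensemble of Hebbian synapses: a minimum-cut law for finite-resolution patterns

Claude

*Autonomous unpublished manuscript*

## Summary

How much does a chosen set of Hebbian synapses know about the patterns that shaped it? We answer this to leading order in the number $N$ of patterns, uniformly over all wiring diagrams. The patterns are i.i.d. and use a fixed finite set of integer activity levels, each with probability bounded below. Neurons may have different statistics and are independent given a known context. The stored information is then asymptotic to a minimum cut, in which a neuron costs the entropy of its activity history and a synapse costs $\frac12\ln N$. No local rule with the same entropy per synapse stores asymptotically more on the same wiring. For independent neurons, the cut also shows what is stored: away from the threshold, an unrestricted decoder can complete a cued pattern on a dense core of the ensemble, and gains essentially nothing outside it. For independent, identical neurons of entropy $h$, the largest possible synergy is a factor $(1+o(1))\ln N$. It is first reached at the size of a fully connected group of about $4hN/\ln N$ neurons.

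## 1 Introduction

The capacity of a Hebbian network is usually measured through its dynamics. A fully connected Hopfield network of $d$ neurons retrieves on the order of $d/\ln d$ random patterns exactly (McEliece et al., 1987) and, by a replica calculation, about $0.14d$ approximately (Amit et al., 1985). Retrieval has also been studied on graphs with good spectral properties (Komlós and Paturi, 1993; Löwe and Vermet, 2015).

Fan and Mysore (2024) proposed measuring the mutual information between the data and an arbitrary ensemble of synapses instead. From a log-normal approximation, evaluated on up to twenty synapses, they inferred a superlinear capacity and found that ensembles hold more than the sum of their parts. They asked which ensemble size maximizes this synergy and which wiring motifs store the most.

Rigorous results on the weights themselves cover special cases. Sussmann (1989) showed that the full weight matrix determines on the order of $d/\ln d$ random sign patterns. Theorems on spans of sign vectors (Odlyzko, 1988; Xie, 2026) raise this to $d-1$, where the span argument ends. For Gaussian patterns, Brennan et al. (2021) studied when the weights on a given graph are indistinguishable from independent noise. If the activities at one end of every synapse are known, the problem is linear and becomes coin weighing (Erdős and Rényi, 1963).

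In general both ends are unknown. The weights are unchanged by rotations that mix the patterns, so one must show that discreteness removes this ambiguity almost as soon as counting permits. An arbitrary wiring diagram offers no symmetry or expansion to help.

We prove that, for the finite-resolution patterns specified below, the counting bound is attained on every wiring diagram. This gives leading-order answers to both questions of Fan and Mysore in that setting. The main tool is the entropic polynomial Freiman–Ruzsa theorem (Gowers et al., 2025), which Abbe et al. (2024) earlier applied to Reed–Muller codes.

## 2 Analytical framework: from one synapse to any ensemble

Fix a finite set $\mathcal A\subset\mathbb Z$ of at least two activity levels and a number $p_0>0$. Each pattern $\mathbf x^k\in\mathcal A^d$ comes with a context $z^k$ from a finite set. We assume:

- the pairs $(z^k,\mathbf x^k)$ are i.i.d.;
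- given its context, a pattern has independent components;
- their laws satisfy $p_i(a\mid z)\ge p_0$ for all $i$, $z$ and $a\in\mathcal A$.

A constant context gives *independent neurons*. Examples are Hopfield's sign patterns and independent log-normal rates rounded and clipped to finitely many levels. A varying context describes mixtures and shared latent input. Put $h_i=H(x_i^1\mid z^1)$ and $h(S)=\sum_{i\in S}h_i$.

An *ensemble* is a simple graph $G$ with $d$ neurons and $n$ synapses, of which $e(S)$ have both ends in $S$. After $M$ patterns its weight vector $\mathbf w^M$ has entries
$$w_{ij}^M=\sum_{k=1}^M x_i^kx_j^k .$$
We write $\mathbf w=\mathbf w^N$. With $\mathbf X$ denoting the patterns and $\mathbf Z$ the contexts, the stored information is
$$F(G,M)=MI(\mathbf w^M;\mathbf X\mid\mathbf Z)=H(\mathbf w^M\mid \mathbf Z).$$

Information is in nats, and
$$L=\tfrac12\ln N .$$
All limits are as $N\to\infty$. Constants $c,C$ and $o(\cdot)$ terms depend only on $\mathcal A$, $p_0$ and parameters declared fixed. They never depend on $G$ or $d$.

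Order the neurons. Let $\phi_j(G)=H(x_j^M\mid x^M_{<j},\mathbf w^M,\mathbf Z)$, where $x^M_{<j}$ lists the earlier neurons of $G$. A known pattern can be subtracted from the weights, so
$$F(G,M)-F(G,M-1)=MI(\mathbf w^M;\mathbf x^M\mid\mathbf Z)=\sum_{j\in G}\bigl(h_j-\phi_j(G)\bigr).\tag{1}$$
By symmetry and data processing this quantity decreases with $M$. Thus $F$ is nondecreasing and concave in $M$ (Kaimanovich and Vershik, 1983). The proofs of all numbered statements are in Methods.

### 2.1 A single synapse

One weight is an integer with conditional variance $O(N)$, so its conditional entropy is at most $L+C$. Very little of this concerns any one pattern.

**Proposition 1.** *For independent neurons with a common fixed law, $MI(w_{ij};\mathbf x^1)=(1+o(1))/(2N)$.*

### 2.2 The synapses of one neuron

The central estimate bounds from below what the synapses of a new neuron add. They report the new neuron's own history. They also contribute about $L$ nats for each neighbour whose activity is still uncertain.

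**Proposition 2.** *Let the neuron $v$ of $G$ have a set $\Gamma$ of $\Delta$ neighbours, split arbitrarily as $\Gamma_{\rm in}\sqcup\Gamma_{\rm out}$. Then $g(M)=F(G,M)-F(G-v,M)$ is nondecreasing. For fixed $\varepsilon>0$ and $\varepsilon N\le M\le N$,*
$$g(M-1)+\frac N{L^2}\bigl[g(M)-g(M-1)\bigr]\ \ge\ \min\{Mh_v,\,L|\Gamma_{\rm in}|\}+L\sum_{j\in\Gamma_{\rm out}}\frac{\phi_j(G-v)}{h_j}-o(N+L\Delta).\tag{2}$$

The point is that the two contributions add. We show that the uncertainty about the neighbours spreads the new weights along a linear subspace. That subspace has too short a description to be aligned with the random patterns, so the history of $v$ spreads the weights across it.

### 2.3 An arbitrary ensemble

Define
$$\rho(G)=\min_{S}\ \bigl\{N\,h(S)+L\,(n-e(S))\bigr\},$$
where $S$ ranges over sets of neurons. The expression in braces is the cost of describing $\mathbf w$ by listing the histories of the neurons in $S$ and then every weight that they leave undetermined. The minimum is a minimum cut and is computable in polynomial time (cf. Goldberg, 1984).

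**Theorem 3 (minimum-cut law).** *Uniformly over all ensembles and all pattern distributions satisfying the assumptions above,*
$$MI(\mathbf w;\mathbf X\mid\mathbf Z)=(1+o(1))\,\rho(G).$$

For independent neurons the left side is $MI(\mathbf w;\mathbf X)$. In general, $MI(\mathbf w;\mathbf X)$ exceeds it by at most $NH(z^1)$.

The description above works for any rule in which a weight depends only on the histories of its two neurons and has entropy at most $L+O(1)$ given the contexts. Hebb's rule is therefore asymptotically optimal in this class on every wiring diagram.

## 3 Results

Throughout this section the neurons are independent.

### 3.1 Patterns are stored on a dense core

Call $S$ a *core at load $\lambda$* if it minimizes $\lambda Nh(S)+L(n-e(S))$. A *cue* reveals each component of $\mathbf x^1$ independently with a fixed probability $\theta\in(0,1)$.

**Proposition 4.** *Fix $\varepsilon\in(0,1)$, and let $S^+$ and $S^-$ be cores at loads $1+\varepsilon$ and $1-\varepsilon$. Then*
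$$H(\mathbf x^1_{S^+}\mid\mathbf w)=o(|S^+|),\qquad MI(\mathbf w;\mathbf x^1\mid \mathbf x^1_{S^-})=o(\rho(G)/N).$$
*From the weights and a cue, a decoder can recover $\mathbf x^1$ on $S^+$ with $o(|S^+|)$ expected errors. Outside $S^-$, access to the weights lowers the least possible expected number of errors by only $o(d)$.*

### 3.2 Capacity as a function of connectivity

Suppose from now on that all neurons have the same fixed law, with entropy $h$. Put
$$\Delta_*=\frac{4hN}{\ln N}.$$

**Proposition 5.** *If every neuron has $\Delta$ synapses, then $\rho(G)=\min\{Nhd,Ln\}$. Fix $\varepsilon\in(0,1)$. If $\Delta\ge(1+\varepsilon)\Delta_*$, a cued pattern can be recovered with $o(d)$ expected errors. If $\Delta\le(1-\varepsilon)\Delta_*$, the weights save only $o(d)$ expected errors.*

Solving for $N$, every regular architecture has capacity
$$P=(1+o(1))\,\frac{\Delta\ln\Delta}{4h}$$
for this kind of recall. This holds whether the wiring is random, layered, spatially local or complete. At fixed resolution, capacity is thus superlinear, as Fan and Mysore suggested, and the excess over linear growth is logarithmic.

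### 3.3 The most synergistic ensemble

For $n\ge1$, measure synergy by the ratio of the whole to the sum of its parts:
$$\mathcal R(G)=\frac{MI(\mathbf w;\mathbf x^1)}{\sum_{ij\in G}MI(w_{ij};\mathbf x^1)} .$$

**Proposition 6.** *Fix $\varepsilon\in(0,1)$.*

1. *$\sup_G\mathcal R(G)=(1+o(1))\ln N$.*
2. *A $\Delta$-regular ensemble has $\mathcal R=o(\ln N)$ if $\Delta\le(1-\varepsilon)\Delta_*$, and $\mathcal R=(1+o(1))\,4hN/\Delta$ if $\Delta\ge(1+\varepsilon)\Delta_*$.*
3. *Every ensemble with $n\le(1-\varepsilon)\Delta_*^2/2$ synapses has $\mathcal R=o(\ln N)$.*

As a fully connected group grows, its synergy therefore jumps to the largest possible value at about $\Delta_*$ neurons and then decays. The group becomes redundant ($\mathcal R<1$) beyond about $4hN$ neurons. No wiring reaches the maximum with asymptotically fewer synapses.

## 4 Discussion

### 4.1 Motifs and pruning

At leading order, wiring matters only through the counts $e(S)$. Among ensembles with $n$ synapses, total information is asymptotically maximal whenever $Le(S)\le Nh(S)$ for all $S$. Recall of individual patterns needs the opposite: a set of neurons that reaches this density. The most synergistic ensembles lie at the boundary between the two regimes.

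The proof of Theorem 3 also gives a pruning rule. Assign as many synapses as possible to one of their endpoints, with at most $Nh_i/L$ assigned to neuron $i$, and delete the rest. This keeps a fraction $1-o(1)$ of the total information, and the survivors carry $(1+o(1))L$ nats per synapse.

### 4.2 Scope of the results

The alphabet is fixed, the weights are noiseless, and correlations between neurons enter only through the context. Unrounded log-normal patterns with arbitrary covariance are not covered. The error terms in our proofs decay slowly. Recall allows a vanishing fraction of errors, and we do not claim that an efficient algorithm or a neural dynamics achieves it.

## 5 Methods

### 5.1 Conventions and quoted results

The total correlation of $Y_1,\dots,Y_B$ given $\mathcal K$ is $\sum_bH(Y_b\mid\mathcal K)-H(Y_1,\dots,Y_B\mid\mathcal K)$. It is the least expected divergence of their conditional law from a product law. A *difference vector* is a difference of two points of $\mathcal A^\Delta$. Note that $c\le h_i\le C$.

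**(A)** If every value of $\zeta$ has mass at most $e^{-\beta}$ under a sub-probability measure $Q$, then $H_P(\zeta)\ge\beta-\mathrm{KL}(P\|Q)$. This follows from the log-sum inequality.

**(B)** (Rogozin, 1961.) If independent integer variables have largest atoms $1-\sigma_b$, then their sum has largest atom at most $C(\sum_b\sigma_b)^{-1/2}$.

**(C)** For independent $\zeta,\zeta'$ in an abelian group, let $\mathrm d[\zeta;\zeta']=H(\zeta-\zeta')-\frac12H(\zeta)-\frac12H(\zeta')$. This obeys the triangle inequality. In $\mathbb F_2^s$ there is always a subgroup whose uniform law $\upsilon$ satisfies $\mathrm d[\zeta';\upsilon]\le6\,\mathrm d[\zeta;\zeta']$ (Gowers et al., 2025, Theorem 1.8).

### 5.2 Three lemmas

The first lemma finds a lattice along which sums grow at the full Gaussian rate. The use of reduction modulo 2 to find structure in integer lattices follows Green et al. (2023). Here we need the sharp constant $\frac12$. Put $K=2^{\lceil\sqrt L\rceil}$.

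**Lemma 1.** *Let $\Delta\le N$, and let $y,y_1,y_2,\dots$ be i.i.d. in $\mathcal A^\Delta$ with any law. There is a lattice $\Lambda$ generated by difference vectors, of some rank $u$, such that the labels $c_t=y_t\bmod\Lambda$ satisfy*
$$H(c_1)\le C\Delta/L,\qquad H(y_1+\dots+y_K\mid c_1,\dots,c_K)\ge(1-o(1))\,\tfrac u2\ln K .$$

**Proof.** *Choice of lattice.* Among lattices generated by difference vectors, let $\Psi(\Lambda)$ be the greatest length of a strictly increasing chain from $0$ to $\Lambda$. Refine a chain by adding one generator at a time. At most $\Delta$ steps raise the rank, and each multiplies the covolume by at most $C\sqrt\Delta$. Every other step at least halves the covolume, which is always at least 1. Hence $\Psi\le C\Delta L$.

Choose $\Lambda$ to minimize $H(y\bmod\Lambda)+\Psi(\Lambda)/L^2$. Comparison with the lattice generated by all difference vectors gives the first claim. For the second, assume $u\ge1$.

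Let $2\Lambda\subseteq\Lambda'\subsetneq\Lambda$ have index $2^s$, and let $\Lambda''$ be generated by the difference vectors in $\Lambda'$. These two lattices partition $\mathcal A^\Delta$ identically. Adjoining $s$ generators of $\Lambda$ that form a basis of $\Lambda/\Lambda'$ shows that $\Psi(\Lambda)\ge\Psi(\Lambda'')+s$. By minimality,
$$H(y_1\bmod\Lambda'\mid c_1)\ge s/L^2.\tag{3}$$

*Mixing modulo 2.* Let $y_t'$ be a conditionally independent copy of $y_t$ given $c_t$, and put $\Sigma_j=\sum_{t\le2^j}(y_t-y_t')\in\Lambda$. Write $H_*$ for entropy given all labels. Define
$$\eta_j=\min_{2\Lambda\subseteq\Lambda'\subsetneq\Lambda}\frac{H_*(\Sigma_j\bmod\Lambda')}{\ln[\Lambda:\Lambda']}\le1 .$$
By (3), $\eta_0\ge L^{-2}$.

Fix $E=\Lambda/\Lambda'$. Let $e$ and $e+\beta$ be the values of $H_*$ for the images of $\Sigma_j$ and $\Sigma_{j+1}$ in $E$. Let $\zeta_{\mathbf c}$ be the law of the first image given the label sequence $\mathbf c$. Then $\beta=\mathbb E\,\mathrm d[\zeta_{\mathbf c};\zeta_{\mathbf c'}]$ for independent $\mathbf c,\mathbf c'$.

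Fix $\mathbf c'$ for which the average over $\mathbf c$ is at most $\beta$. Apply (C) to $\zeta_{\mathbf c'}$ and one $\zeta_{\mathbf c}$ within distance $\beta$ of it. With the triangle inequality, this gives a subgroup $E'$ whose uniform law satisfies $\mathbb E\,\mathrm d[\zeta_{\mathbf c};\upsilon]\le7\beta$. If $f$ is the value of $H_*$ for the image of $\Sigma_j$ in $E/E'$, this reads
$$f+(f+\ln|E'|-e)\le14\beta .$$
The bracket is nonnegative, so it is at least $\eta_j(\ln|E'|-e)$. Also $f\ge\eta_j\ln|E/E'|$. Hence $14\beta\ge\eta_j(\ln|E|-e)$. Since $e\ge\eta_j\ln|E|$, we obtain
$$\eta_{j+1}\ge\eta_j+\eta_j(1-\eta_j)/14 .$$
Thus $\eta_j\ge1-1/L$ for all $j\ge j_0$, where $j_0=O(\ln L)$.

*Growth.* Let $\Sigma_j'$ be an independent copy of $\Sigma_j$ with its own labels. It is symmetric given those labels. The vectors $\Sigma_j\pm\Sigma_j'$ together determine both summands, and they agree modulo $2\Lambda$. Submodularity gives
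$$2H_*(\Sigma_{j+1})\ge2H_*(\Sigma_j)+H_*(\Sigma_{j+1}\bmod2\Lambda).$$
So $H_*(\Sigma_j)\ge\alpha(j-j_0)$, where $\alpha=(1-1/L)\frac u2\ln2$.

Finally let $a_j=H_*(\sum_{t\le2^j}y_t)$. For independent variables the triangle inequality gives $H(\zeta-\zeta')+H(\zeta'')\le H(\zeta+\zeta'')+H(\zeta'+\zeta'')$. Therefore $H_*(\Sigma_j)+a_j\le2a_{j+1}$. By induction $a_j\ge\alpha(j-j_0-2)$. Take $j=\lceil\sqrt L\rceil$. ∎

The second lemma shows that each uncertain coordinate contributes a full $\frac12\ln B$ to a sum of $B$ nearly independent vectors.

**Lemma 2.** *Let $Y_1,\dots,Y_B$ be random integer vectors with entries $O(N)$ and total correlation at most $D$ given $\mathcal K$. Let $\mathcal S_j$ consist of $\mathcal K$ and all coordinates before $j$ of all the vectors. Let $\chi_j$ be the average over $b$ of the entropy of $Y_{b,j}$ given the realized value of $\mathcal S_j$. Then*
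$$H\Bigl(\sum_bY_b\Bigm|\mathcal K\Bigr)\ge\bigl(\tfrac12\ln B-C\ln L\bigr)\sum_j\Pr(\chi_j\ge1/L)-D .$$

**Proof.** The left side is at least $\sum_jH(\sum_bY_{b,j}\mid\mathcal S_j)$. By the chain rule, the total correlations of $(Y_{b,j})_b$ given $\mathcal S_j$ sum over $j$ to at most $D$.

Fix a value of $\mathcal S_j$ with $\chi_j\ge1/L$. A law on $O(N)$ points with largest atom $1-\sigma$ has entropy at most $CL\sqrt\sigma$. The conditional marginals therefore have $\sum_b\sigma_b\ge cB/L^4$. By (B), under their product the sum has atoms at most $CL^2/\sqrt B$. Apply (A), average, and sum over $j$. ∎

The third lemma shows that random patterns are transversal to all subspaces spanned by difference vectors at once. Its first step is a variant of a theorem of Rao and Yehudayoff (2018), extended to general alphabets and arbitrary offsets.

**Lemma 3.** *Fix $\varepsilon>0$. Let $\varepsilon N\le M\le N$ and $N/L^2\le\Delta\le N/\sqrt L$. Let $\xi\in\mathcal A^M$ be the history of a neuron $v$, and let $X$ be the $\Delta\times M$ matrix of histories of $\Delta$ other neurons. Let $\mathcal E$ consist of all contexts and all activities of neurons other than $v$. Suppose $U\subseteq\mathbb R^\Delta$ is spanned by difference vectors and is a function of $\mathcal E$ and a further random variable $\mathcal O$. Then*
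$$H(X\xi\bmod U\mid\mathcal E,\mathcal O)\ge\mathbb E\min\{Mh_v,\,L\operatorname{codim}U\}-MI(\xi;\mathcal O\mid\mathcal E)-o(N+L\Delta).$$

**Proof.** Fix a small $\delta>0$ and condition on the contexts.

*One row.* Let $\mu$ be a probability measure on $\mathcal A^M$ with atoms at most $e^{-\delta M}$, and let $f$ be a real function on $\mathcal A^M$. We claim that a row $\mathbf a$ of $X$ satisfies
$$\max_s\ \mu\{\xi:\langle\mathbf a,\xi\rangle+f(\xi)=s\}\le CL^2/\sqrt M\tag{4}$$
with probability at least $1-e^{-c\delta M}$. Replacing $f$ by $\lfloor f\rfloor$, we may assume it takes integer values.

Call $\vartheta\in[0,2\pi]$ *good* if $j\vartheta$ is at distance at least $L^2/\sqrt M$ from $2\pi\mathbb Z$ for $1\le j\le(\operatorname{diam}\mathcal A)^2$. Define $q=M/L^2$, $|\mathcal A|^{-\gamma}=1-p_0/2$ and $1/r=1-\gamma/q$. For good $\vartheta$, any entry $a$ of $\mathbf a$, and any $\varphi:\mathcal A\to\mathbb C$,
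$$\mathbb E\Bigl|\sum_x\varphi(x)e^{i\vartheta ax}\Bigr|^q\le e^{\gamma\delta/2}\|\varphi\|_r^q.\tag{5}$$
To see this, normalize $\|\varphi\|_1=1$. Jensen's inequality gives $\|\varphi\|_r^q\ge e^{-\gamma H(|\varphi|)}$, which settles the case $H(|\varphi|)\le\delta/2$.

Otherwise two points $x\ne x'$ have $|\varphi|\ge c(\delta)$. Changing $a$ from a level $a_1$ to another level $a_2$ changes their relative phase by $\vartheta(a_2-a_1)(x-x')$. For one of these levels the sum therefore has modulus at most $1-c'(\delta)L^4/M$, and its $q$th power is at most $\frac12$ for large $N$. The left side of (5) is then at most $1-p_0/2=|\mathcal A|^{-\gamma}\le\|\varphi\|_r^q$.

Since $r\le q$, Minkowski's integral inequality lets us multiply (5) over coordinates (Beckner, 1975). As $\|\mu\|_r^q\le e^{-\gamma\delta M}$,
$$\mathbb E\Bigl|\sum_\xi\mu(\xi)e^{i\vartheta(\langle\mathbf a,\xi\rangle+f(\xi))}\Bigr|^q\le e^{-\gamma\delta M/2}.$$
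Integrate over good $\vartheta$ and use the Markov and Hölder inequalities. Except with probability $e^{-\gamma\delta M/4}$, the integral of the modulus over good $\vartheta$ is $O(e^{-\gamma\delta L^2/4})$. The other angles have measure $O(L^2/\sqrt M)$. Fourier inversion proves (4).

*All subspaces.* Let $\mathcal T$ be the set of histories of $v$ with conditional probability at most $e^{-(h_v-\delta)M}$. Let $Q$ be the conditional law of $\xi$ restricted to $\mathcal T$, without normalization. By the law of large numbers, $\xi\in\mathcal T$ with overall probability $1-o(1)$.

Fix a subspace $U$ of codimension $s$ and a history $\xi_0$. The subspace is defined by equations expressing $s$ of the coordinates in terms of the others. Expose the other rows of $X$ first, and then these $s$ rows in turn. Follow the $Q$-mass of those $\xi$ for which $X(\xi-\xi_0)$ satisfies the equations exposed so far.

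While this mass is at least $e^{-(h_v-2\delta)M}$, (4) applies to the normalized restriction of $Q$. The next row then multiplies the mass by at most $CL^2/\sqrt M$, except with conditional probability $e^{-c\delta M}$. More than $\delta\Delta$ exceptions occur with probability at most $2^\Delta e^{-c\delta^2M\Delta}$.

There are at most $e^{C(\Delta^2+M)}=e^{o(M\Delta)}$ pairs $(U,\xi_0)$. So with probability $1-o(1)$, simultaneously for all admissible $U$, every value of $X\xi\bmod U$ has $Q$-mass at most
$$\exp\bigl(-\min\{Mh_v,L\operatorname{codim}U\}+C\delta(N+L\Delta)\bigr).$$

Condition on $\mathcal E$, $\mathcal O$ and the indicator of $\xi\in\mathcal T$, and apply (A) when both likely events occur. The expected divergence is at most $MI(\xi;\mathcal O\mid\mathcal E)+\ln2$. The unlikely events cost $o(N)$. Since $\delta$ was arbitrary, the lemma follows. ∎

### 5.3 Proofs of the main statements

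**Proof of Proposition 1.** The products $x_i^kx_j^k$ are bounded, nonconstant i.i.d. integers. Hence $H(w_{ij}^M)-\frac12\ln M$ converges (Gavalakis and Kontoyiannis, 2024). By concavity, the increment (1) at $N$ lies between the average increments over $[N,(1+\varepsilon)N]$ and $[(1-\varepsilon)N,N]$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Proposition 2.**

*Step 1: isolating the last pattern.* Let $V\in\mathbb Z^\Gamma$ be the weights at $v$ after $M$ patterns. Let $\mathcal F$ consist of the weights of $G-v$ and the histogram of $z^1,\dots,z^M$. Let $\omega$ consist of $z=z^M$ and the pattern $\mathbf x^M$ without its $v$ component. Put $y=\mathbf x^M_\Gamma$ and write $V=R+x_v^My$.

The law of the weights depends on the contexts only through their histogram, so $g(M)=H(V\mid\mathcal F)$. Subtracting the last pattern gives $g(M-1)=H(R\mid\mathcal F,\omega)$. Therefore
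$$\kappa:=g(M)-g(M-1)=\mathbb E\sum_ap_v(a\mid z)\,\mathrm{KL}\bigl(\mathrm{law}(R+ay\mid\mathcal F,\omega)\,\big\|\,\mathrm{law}(V\mid\mathcal F)\bigr)\ge0 .$$
Fix levels $a\ne a'$, and put $A=R+ay$ and $A'=R+a'y$. The last formula implies
$$MI(A;\omega\mid\mathcal F)\le\kappa/p_0,\qquad MI(A';\omega\mid\mathcal F)\le\kappa/p_0.\tag{6}$$

The main terms on the right of (2) total at most $L\Delta$. We may therefore assume $\kappa\le L^3\Delta/N$ and $\Delta\ge N/L^2$. Then $H(A\mid\mathcal F)\le g(M-1)+o(\Delta)$.

For $j\in\Gamma_{\rm out}$ let $\psi_j=H(y_j\mid y_{<j},z,\mathcal F)$, where $y_{<j}$ lists the earlier coordinates in $\Gamma_{\rm out}$. Then $\psi_j\ge\phi_j(G-v)$. With $\Phi=\sum_{j\in\Gamma_{\rm out}}\psi_j/h_j$, it suffices to prove
$$H(A\mid\mathcal F)\ge\min\{Mh_v,L|\Gamma_{\rm in}|\}+L\Phi-o(N+L\Delta).\tag{7}$$

*Step 2: a stationary walk.* Let $T=\lfloor N/L^4\rfloor$ and $A_0=A$. For $t=1,\dots,T$, using fresh randomness:

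- draw $\omega_t$ from $\mathrm{law}(\omega\mid\mathcal F,A=A_{t-1})$ and set $A_t'=A_{t-1}+(a'-a)y_t$;
- draw $\omega_t'$ from $\mathrm{law}(\omega\mid\mathcal F,A'=A_t')$ and set $A_t=A_t'-(a'-a)y_t'$.

Here $y_t,z_t$ are components of $\omega_t$, and $y_t'$ is a component of $\omega_t'$. Given $\mathcal F$, each $A_t$ has the law of $A$ and each step has the law of $\omega$. Moreover,
$$A_T=A_0+(a'-a)\sum_t(y_t-y_t').$$

Let $P$ be the law of $\mathcal F$, $A_0$ and all the steps. Let $Q$ keep the law of $(\mathcal F,A_0)$ but draw the steps independently from $\mathrm{law}(\omega\mid\mathcal F)$. By (6) and the chain rule,
$$\mathrm{KL}(P\|Q)\le D:=2T\kappa/p_0=o(\Delta).\tag{8}$$
Consequently, *any conditional mutual information or total correlation that vanishes under $Q$ is at most $D$ under $P$.*

Put $\ell_j(\omega)=-\ln p_j(y_j\mid z)$. We claim that, uniformly in $j$,
$$\mathbb E\Bigl|\frac1T\sum_t\ell_j(\omega_t)-h_j\Bigr|=o(1).\tag{9}$$
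The variables
$$\beta^k=\bigl(-\ln p_j(x_j^k\mid z^k)-h_j\bigr)\frac{\mathbf 1\{x_v^k=a\}}{p_v(a\mid z^k)}$$
are i.i.d., bounded and centred. For any function $|\varphi|\le1$, symmetry of $(\mathcal F,V)$ in the patterns gives
$$\mathbb E\bigl[(\ell_j(\omega)-h_j)\varphi(\mathcal F,A)\bigr]=\mathbb E\bigl[\beta^M\varphi(\mathcal F,V)\bigr]=\mathbb E\Bigl[\frac1M\sum_k\beta^k\,\varphi(\mathcal F,V)\Bigr]\le\frac C{\sqrt M}.$$
Thus the conditional mean of $\ell_j(\omega_t)$ given the past of the walk is within $C/\sqrt M$ of $h_j$ in mean. The remaining martingale differences average to $O(T^{-1/2})$. This proves (9).

Now permute $\omega_1,\dots,\omega_T$ uniformly at random. This makes them exchangeable and preserves $A_T$, (8) and (9).

*Step 3: the case $\Delta>N/\sqrt L$.* Apply Lemma 2 to the vectors $y_t$ restricted to $\Gamma_{\rm out}$, with $\mathcal K=(\mathcal F,A_0,(\omega_t')_t,(z_t)_t)$. The numbers $\psi_j-\mathbb E\chi_j$ are nonnegative, and by (8) they sum to at most $D$.

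Entropy is at most cross-entropy, so $\chi_j\le\mathbb E[\frac1T\sum_t\ell_j(\omega_t)\mid\mathcal S_j]$. By (9),
$$\mathbb E\chi_j\le h_j\Pr(\chi_j\ge1/L)+o(1).$$
Hence $\sum_j\Pr(\chi_j\ge1/L)\ge\Phi-o(\Delta)$, and Lemma 2 gives $H(A_T\mid\mathcal F)\ge L\Phi-o(L\Delta)$. Since $Mh_v=o(L\Delta)$ in this case, (7) follows.

*Step 4: choosing a subspace when $\Delta\le N/\sqrt L$.* Here $D\le CTL^3$. We condition on some steps to decouple the others, as in Raghavendra and Tan (2012).

The numbers $e_m=H(\omega_{m+1}\mid\mathcal F,\omega_1,\dots,\omega_m)$ are nonincreasing, and $\sum_{m<T}(e_0-e_m)\le D$. So $e_0-e_m\le CL^3$ for $m\le T/2$, and some $m\le T/2-K$ has $e_m-e_{m+K}\le CKL^3/T$.

Put $\mathcal G=(\mathcal F,\omega_1,\dots,\omega_m)$ and $\pi=\mathrm{law}(\omega_{m+1}\mid\mathcal G)$. Given $\mathcal G$, any $K$ of the later steps have expected divergence at most $CK^2L^3/T$ from $\pi^{\otimes K}$. By Pinsker's inequality,
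$$\text{their expected total variation distance from }\pi^{\otimes K}\text{ is at most }N^{-1/3}.\tag{10}$$

Apply Lemma 1 to the law of $y$ under $\pi$. This gives a lattice $\Lambda$, with real span $U$ of dimension $u$, as a function of $\mathcal G$. Define it arbitrarily on values of $\mathcal G$ that have $P$-probability zero. Put $c_t=y_t\bmod\Lambda$ for $t>m$.

Let $J$ be the set of $j\in\Gamma_{\rm out}$ whose coordinate function on $U$ is not a linear combination of the earlier coordinates in $\Gamma_{\rm out}$. Then $|J|\le\min\{u,|\Gamma_{\rm out}|\}$. We bound the entropies $H_\pi(y_j\mid y_{<j},z)$ for $j\in\Gamma_{\rm out}$.

- For $j\notin J$, the label and $y_{<j}$ determine $y_j$. These entropies therefore sum to at most $H_\pi(y\bmod\Lambda)=o(\Delta)$.
- For $j\in J$, the entropy is at most $\mathbb E_\pi\ell_j$, which is the conditional mean of the average of $\ell_j(\omega_t)$ over $t>m$. Those steps form a random sample of at least half of the $\omega_t$. So (9) gives $\mathbb E|\mathbb E_\pi\ell_j-h_j|=o(1)$ for every $j$.

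By (8), the nonnegative numbers $\psi_j-\mathbb EH_\pi(y_j\mid y_{<j},z)$ sum to at most $D$. Altogether,
$$\mathbb E|J|\ge\Phi-o(\Delta).\tag{11}$$

*Step 5: entropy across and along the subspace.* Let $\mathcal H=(\mathcal G,(\omega_t')_t,(c_t)_{t>m})$. Given $\mathcal H$, the difference $A_T-A_0$ is constant modulo $U$. Hence
$$H(A\mid\mathcal F)\ge H(A_T\mid\mathcal H)\ge H(A_0\bmod U\mid\mathcal H)+H\Bigl(\sum_{t>m}y_t\Bigm|A_0,\mathcal H\Bigr).\tag{12}$$

For the first term, write $R=X\xi$ and apply Lemma 3 with $M-1$ patterns, taking $\mathcal O$ to be all the steps. They were generated from $(\mathcal F,A_0)$ alone, so $MI(\xi;\mathcal O\mid\mathcal E)\le MI(A_0;\mathcal O\mid\mathcal F)\le D$. Since $(\mathcal E,\mathcal O)$ determines $\mathcal H$ and $A_0-R$,
$$H(A_0\bmod U\mid\mathcal H)\ge\mathbb E\min\{Mh_v,L(\Delta-u)\}-o(N+L\Delta).\tag{13}$$

For the second term, group the $y_t$ with $t>m$ into $B=\lfloor(T-m)/K\rfloor=N^{1-o(1)}$ blocks of size $K$, with sums $Y_b$. Let $\mathcal K$ consist of $A_0$, $\mathcal H$ and the leftover steps. Under $Q$ the blocks are independent given $\mathcal K$, so Lemma 2 applies. Writing $\mathbf c_b$ for the labels in block $b$,
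$$\sum_j\mathbb E\chi_j\ge\frac1B\sum_bH\bigl(Y_b\mid\mathcal K,(Y_{b'})_{b'\ne b}\bigr)\ge H(Y_1\mid\mathcal G,\mathbf c_1)-D\ge\tfrac12\bigl(\mathbb Eu-o(\Delta)\bigr)\ln K .$$
The middle inequality uses (8). The last uses Lemma 1 and (10): on $|\mathcal A|^{K\Delta}$ points, a change of $\tau$ in total variation changes entropies by $O(\tau K\Delta+1)$.

Comparison with a two-sided geometric law shows that an integer variable $\zeta$ has entropy at most $\frac12\ln K+C+\mathbb E|\zeta-s|/\sqrt K$ for every real $s$. Take $s=K\,\mathbb E_\pi y_j$. By (10), $\mathbb E|Y_{b,j}-s|\le C\sqrt K$. Therefore
$$\mathbb E\chi_j\le\tfrac12(\ln K)\Pr(\chi_j\ge1/L)+C .$$
Since $K\to\infty$, we get $\sum_j\Pr(\chi_j\ge1/L)\ge\mathbb Eu-o(\Delta)$. By Lemma 2, the second term of (12) is at least $L\,\mathbb Eu-o(L\Delta)$.

Finally,
$$\min\{Mh_v,L(\Delta-u)\}+Lu\ \ge\ \min\{Mh_v,L|\Gamma_{\rm in}|\}+L|J| .$$
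With (11)–(13), this proves (7). ∎

**Proof of Theorem 3.** The description in Section 2.3 gives $F(G,N)\le(1+C/L)\rho(G)$. For the lower bound, put $r_i=\lfloor Nh_i/L\rfloor$.

*Step 1: ensembles that can be oriented with in-degree exactly $r_i$ at each neuron $i$.* Let $h_{\rm tot}=\sum_ih_i$, so that $Ln\le Nh_{\rm tot}$. We increase the number of neurons and the number of patterns together.

Let $G_t$ be the induced ensemble obtained by keeping each neuron independently with probability $t$. Put $f(t,M)=\mathbb EF(G_t,M)$, interpolated linearly between integer values of $M$. Then $\partial_tf=\sum_v\mathbb Eg_v$, where $g_v$ is the function of Proposition 2 for $G_t$ with $v$ included. Thus $\partial_tf$ is nondecreasing in $M$ and lies in $[0,CNd]$ for $M\le N$.

Fix $\varepsilon>0$. Let $\varepsilon\le t\le1-1/L$ and $0\le s\le N/L$, with $tN+s$ not an integer. Apply (2) at $M=\lceil tN+s\rceil$ to each $v$, splitting its surviving neighbours into in-neighbours and out-neighbours. Three facts let us sum the results.

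- By binomial concentration, $\mathbb E\min\{Mh_v,L|\Gamma_{\rm in}|\}\ge tNh_v-o(N)$.
- Conditioning lowers entropy, so $\phi_j(G_t-v)\ge\phi_j(G_t)$.
- Each $j$ is an out-neighbour of exactly $r_j$ neurons, and $Lr_j/h_j=N-O(L)$.

At the point $(t,tN+s)$ we obtain
$$\partial_tf+\frac N{L^2}\partial_M\partial_tf\ge tNh_{\rm tot}+N\,\mathbb E\sum_{j\in G_t}\phi_j(G_t)-o(Nd).$$
By (1), at the same point,
$$N\partial_Mf=tNh_{\rm tot}-N\,\mathbb E\sum_{j\in G_t}\phi_j(G_t).$$
The unknown entropies cancel when these are added:
$$\frac{d}{dt}f(t,tN+s)+\frac N{L^2}\partial_M\partial_tf\ge2tNh_{\rm tot}-o(Nd).$$
Average over $s\in[0,N/L]$. The second term on the left averages to at most $CNd/L$. Integrate in $t$ and use $0\le f\le F(G,N)$. Since $\varepsilon$ is arbitrary,
$$F(G,N)\ge Nh_{\rm tot}-o(Nd)\ge Ln-o(Nd).$$

*Step 2: in-degrees at most $r_i$, with $d\ge cN/L$.* Let $r=\lfloor N\ln|\mathcal A|/L\rfloor$. Add $2r+1$ neurons with independent uniform activities, joined as a regular tournament. Add synapses directed from them until each original neuron has in-degree $r_i$.

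Step 1 applies to the enlarged ensemble, which has $O(d)$ neurons. Each added synapse contributes at most $L+C$. Removing them gives $F(G,N)\ge Ln-o(Nd)$.

*Step 3: every neuron $i$ has degree greater than $r_i$.* Then $d\ge cN/L$. Also $L(n-e(S))\ge\frac12Nh(S^c)$ for every $S$, so $\rho(G)\ge cNd$.

Give neuron $i$ a total of $r_i$ slots, and match synapses to slots at their endpoints. By the deficiency form of Hall's theorem, a largest matching has size
$$\min_S\Bigl\{\sum_{i\in S}r_i+n-e(S)\Bigr\}\ge(1-o(1))\,\rho(G)/L .$$
Apply Step 2 to the matched synapses, each directed toward its slot. This gives $F(G,N)\ge(1-o(1))\rho(G)$.

*Step 4: the general case.* Suppose $v$ has degree $1\le\Delta\le r_v$. Take $\lfloor r_v/\Delta\rfloor$ copies of its set of neighbours, independent given the contexts. Together they have between $r_v/2$ and $r_v$ neurons. Apply Lemma 3 to them with $U=0$ and constant $\mathcal O$. Subadditivity over the copies shows that the original matrix $X$ of neighbours satisfies $H(X\xi\mid\mathcal E)\ge(1-o(1))L\Delta$. Hence
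$$F(G,N)-F(G-v,N)\ge(1-o(1))L\Delta,\qquad\rho(G)-\rho(G-v)\le L\Delta .$$
Remove such neurons, and isolated ones, until nothing remains or Step 3 applies. All the relative errors are uniform, so summing proves the theorem. ∎

**Proof of Proposition 4.** Write $\rho=\rho(G)$. Within the induced ensemble $G^+$ on $S^+$, the whole set $S^+$ is a core at every load up to $1+\varepsilon$. Theorem 3 gives $F(G^+,M)=(1+o(1))Mh(S^+)$ for $M=N$ and for $M=\lfloor(1+\varepsilon)N\rfloor$. By concavity, the increment (1) at $N$ is at least $(1-o(1))h(S^+)$. This proves the first estimate.

For the second, let $F'(M)$ be the entropy of $\mathbf w^M$ given all histories on $S^-$. It is concave for the same reason as $F$. With $n'=n-e(S^-)\le\rho/L$, we have $F'(N)\le(L+C)n'$. For $M=\lfloor(1-\varepsilon)N\rfloor$, Theorem 3 gives
$$F'(M)\ge F(G,M)-Mh(S^-)\ge Ln'-o(\rho).$$
Since the patterns are independent,
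$$MI(\mathbf w;\mathbf x^1\mid\mathbf x^1_{S^-})\le F'(N)-F'(N-1)=o(\rho/N).$$

For recall, reveal the components of $\mathbf x^1$ at independent uniform times in $[0,1]$. Let $\mathcal C_i$ be the cue at time $\theta$ with component $i$ omitted. Apply the chain rule in order of time, keeping times below $\theta$ for the first bound and above $\theta$ for the second:
$$\theta\sum_{i\in S^+}H(x_i^1\mid\mathbf w,\mathcal C_i)\le H(\mathbf x^1_{S^+}\mid\mathbf w),$$
$$(1-\theta)\sum_{i\notin S^-}MI(x_i^1;\mathbf w,\mathcal C_i)\le MI(\mathbf w;\mathbf x^1\mid\mathbf x^1_{S^-})=o(d).$$
The error probability of the most likely guess is at most the conditional entropy, which gives the claim on $S^+$. Pinsker's inequality and Cauchy–Schwarz give the claim outside $S^-$. ∎

**Proof of Proposition 5.** We have $n-e(S)\ge\Delta(d-|S|)/2$, with equality for the empty and full sets. So the full set is a core at load $\lambda$ when $\Delta\ge\lambda\Delta_*$, and the empty set is one when $\Delta\le\lambda\Delta_*$. Taking $\lambda=1$ gives $\rho$, and Proposition 4 gives the rest. ∎

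**Proof of Proposition 6.** By Proposition 1, $\mathcal R=(2+o(1))\,N\,MI(\mathbf w;\mathbf x^1)/n$. Concavity gives $N\,MI(\mathbf w;\mathbf x^1)\le F(G,N)\le(L+C)n$, which is the upper bound in part 1.

By Proposition 4, $MI(\mathbf w;\mathbf x^1)=(1-o(1))hd$ if the full set is a core at a fixed load above 1. It is $o(Ln/N)$ if the empty set is a core at a fixed load below 1. With the preceding proof, this gives part 2. Complete graphs of degree $\lceil(1+\varepsilon)\Delta_*\rceil$, with $\varepsilon$ arbitrarily small, give the lower bound in part 1.

Finally, a nonempty core $S$ at load $\lambda$ has $Le(S)\ge\lambda Nh|S|$. Its average degree, and hence its size, is at least $\lambda\Delta_*$, so $n\ge\lambda^2\Delta_*^2/2$. Under the hypothesis of part 3, the only core at load $1-\varepsilon/3$ is therefore empty, and $\mathcal R=o(\ln N)$. ∎
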